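\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Scheduling MapReduce Workflows and Data Shuffle on Unrelated Processors in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study MapReduce scheduling when the cost of the data shuffle depends on the schedule. Unrelated processors are connected by an arbitrary undirected network. Data travels only between tasks placed on different processors, may be split over several paths, and competes for bandwidth. The jobs are subject to arbitrary precedence constraints. Let $N$ bound the size of the instance and its integer processing times, data volumes, bandwidths and release dates. We give a randomized non-preemptive $(\log N)^{O(1)}$-approximation for the total weighted completion time, in expected time polynomial in $N$. If whole workflows arrive online, $N$ is known and also bounds the weights, and tasks can be suspended and resumed, then speed $(\log N)^{O(1)}$ suffices to match the optimal weighted flow time. Two features of the model are necessary. With precedence constraints between individual tasks, the makespan is quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}N}$. If preempted tasks must restart, every online algorithm with speed $N^{o(1)}$ has competitive ratio $N^{\Omega(1)}$.
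\end{abstract}

\section{Introduction}

In a MapReduce computation~\cite{DG}, the Map tasks of a job produce data for its Reduce tasks. Moving this data, the \emph{data shuffle}, often takes longer than processing it. Fotakis, Milis, Zampetakis and Zois~\cite{FMZZ} gave constant approximation algorithms for scheduling such jobs on unrelated processors. In their model, every pair of a Map and a Reduce task has a transfer time that is given in the input and is paid wherever the two tasks run. They left open the online problem, in particular the version in which a preempted task has to start over.

In this paper the transfer times are an outcome of the schedule. Our model has five features: (a) jobs have many tasks, with arbitrary data volumes between them; (b) the scheduler places the tasks on unrelated processors; (c) it routes the shuffle through an arbitrary undirected network; (d) all transfers share the links; and (e) the jobs form \emph{workflows}, that is, they are partially ordered. We show that placement, routing and timing can be optimized together within a polylogarithmic factor, both offline and online.

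\noindent{\bf Motivation.}
Spreading a job over many processors shortens its computation but loads the network. Keeping it in one rack does the opposite. The right choice depends on the other jobs that run at the same time. Which jobs can run at the same time depends in turn on their placements, because a placement determines how long a job delays its successors. So neither decision can be made first. Dependencies between whole jobs arise whenever a query is compiled into several MapReduce jobs that communicate through a file system.

\noindent{\bf Related Work.}
The models of Chen et al.~\cite{CKL}, Moseley et al.~\cite{MDKS} and Fotakis et al.~\cite{FMZZ} either omit the shuffle or take its duration as given. The same holds for the multi-round model of~\cite{FMPVZ}, whose ratios grow with the number of rounds. The online algorithm of~\cite{MDKS} for unrelated processors needs each job to have one Map and one Reduce task. Coflow scheduling does account for shared links, in general networks~\cite{JKR,CKPYY} and with dependencies~\cite{SG}, but the endpoints of all transfers are part of its input.

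Placement has been studied without the time dimension. Bansal et al.~\cite{BLNZ} minimize congestion when the communication graph is uniform and complete, or is a tree of depth $d$; the latter takes time $n^{O(d)}$. The algorithms of Rost and Schmid~\cite{RS} are exponential in a width parameter of that graph. Min-max graph partitioning~\cite{BFK} corresponds to identical processors on one switch.

Precedence constraints on unrelated processors have been studied without a network. Polylogarithmic ratios are known for chains~\cite{SSW} and forests~\cite{KMPS}. Davies et al.~\cite{DKR} conjectured polynomial hardness for general orders, even for unit jobs with prescribed processors; see~\cite{GRT} for recent lower bounds. Our model contains the job shop, so a constant ratio is ruled out under a standard complexity assumption~\cite{MS}.

\noindent{\bf Our Results.}
Our main results are Theorems~\ref{thm:off} and~\ref{thm:on}. They are stated in terms of a bound $N$ on the size of the instance and on its numbers, and they allow transfers to be split over paths. We know of no earlier polylogarithmic guarantee for the joint problem. The exponents are large, and we do not optimize them.

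In Section~2 we place a single job so that no resource is overloaded and the price of the resources used is nearly minimal. As in~\cite{BLNZ}, we use an LP that conditions on the history along a tree. Our histories forget a part of the network when they leave it, which keeps the LP polynomial. The rounding applies the scheme of Kleinberg and Tardos~\cite{KT} recursively, with an exponential-moment analysis in the style of~\cite{GKL}.

In Section~3 we obtain a $(\log N)^{O(1)}$-approximation for the total weighted completion time and for the makespan. We compute tentative times together with a metric on the jobs, and perturb the times by a random Lipschitz function. This idea comes from the embeddings of Feige~\cite{F} and Rao~\cite{Rao}. Since a job has exponentially many placements, we generate the constraints on the metric during the rounding, in the manner of~\cite{CFLP}. A greedy pass with exponential prices~\cite{AAFPW} either places all jobs or proves that the tentative times are impossible. The special case of unit jobs with prescribed processors contradicts the conjecture of~\cite{DKR}, unless $\mathrm{NP}=\mathrm{ZPP}$. We also show that the guarantee cannot be extended to precedence constraints between tasks.

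In Section~4 we turn to the online question of~\cite{FMZZ}. If tasks can be resumed and $N$ is known, polylogarithmic speed suffices to match the optimal weighted flow time. If tasks must restart, speed $N^{o(1)}$ leaves a polynomial competitive ratio.

\noindent{\bf Problem statement and notation.}
The network is a connected undirected simple graph with at least two nodes and a bandwidth on every link. Some of its nodes are processors. Each job $j$ has a weight $w_j$, a release date $r_j$, and a nonempty set of tasks, each of which is a Map task or a Reduce task. Task $v$ takes time $p_{i,v}$ on processor $i$. This may be $\infty$, but not for all $i$. A Map task $u$ produces a volume $s_{u,v}$ of data for each Reduce task $v$ of its job. The jobs are partially ordered by $\prec$. All finite data are nonnegative integers, and weights, processing times and bandwidths are positive. The number $N\ge16$ bounds the numbers of nodes and tasks, and all finite data except the weights.

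A schedule chooses a \emph{placement} $\phi$ of the tasks on the processors. Each processor runs its tasks one at a time and without interruption. After $u$ completes, $s_{u,v}$ units of flow must be sent from $\phi(u)$ to $\phi(v)$; nothing is sent if $\phi(u)=\phi(v)$. As in the free path model of~\cite{CKPYY}, flow may be split over paths and over time. At any moment, the total rate on a link is at most its bandwidth. A Reduce task waits for its data and for all Map tasks of its job. No task of $j$ starts before $r_j$ or before all jobs $k\prec j$ complete. The \emph{Workflow scheduling problem} is to minimize $\sum_jw_jC_j$, where $C_j$ is the completion time of $j$.

In a \emph{resumable} schedule, a task may also be suspended and later continued on the same processor. Running all jobs one after another takes time at most $N^2+N^3\le N^4$. So in any schedule we can remove the jobs that end after $N^4$ and run them one by one from time $N^4$ on. This \emph{truncated} schedule ends by $2N^4$, and no completion time has more than doubled.

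We write $f\lesssim g$ if $f\le C(\log N)^Cg$ for an absolute constant $C$. Logarithms are binary, and inequalities between vectors are coordinatewise. For a node set $U$, $\delta(U)$ is the set of edges with exactly one end in $U$. Our algorithms are Las Vegas: their guarantees always hold, and their expected time is polynomial in $N$ and the encoding length of their input.

\section{Map-Shuffle-Reduce placement problem}

In this section we place one job. We replace the network and the shuffle by shallow trees, formulate an LP for mapping one tree to the other, and round it.

\subsection{Replacing the network and the shuffle by trees}

R\"acke~\cite{R} showed that a graph can be replaced by a tree for the purpose of routing. We use the following polynomial-time version, due to Harrelson, Hildrum and Rao~\cite{HHR}. For a connected capacitated graph $G$ on $n$ nodes, one can construct a tree whose leaves are the nodes of $G$. Each tree edge has the capacity of the cut that it induces in $G$. Multicommodity demands that are routable in $G$ are routable in the tree, and those routable in the tree are routable in $G$ with congestion $O(\log^2n\log\log n)$. We reduce the depth by a bottom-up construction in the spirit of~\cite{LRW}.

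\begin{lemma}\label{le:tree}
Let $G$ be connected, with at most $N$ nodes and integer capacities in $[1,N]$. One can construct a rooted tree with integer capacities, of size and total capacity $N^{O(1)}$, whose leaves include the nodes of $G$ and have a common depth $O(\log N/\log\log N)$, with the following property. Demands routable in $G$ are routable in the tree, and demands between nodes of $G$ that are routable in the tree are routable in $G$ with congestion $\gamma\lesssim1$.
\end{lemma}
\begin{proof}
It suffices to treat the rooted tree $T_0$ of~\cite{HHR}, with capacities $c$, in place of $G$. Let $\kappa=\lceil\log N\rceil$, $n_0=1+\lfloor\log_\kappa c(T_0)\rfloor$, $\epsilon=1/n_0$ and $\eta=\epsilon/(2\kappa)$. We build edge sets $Y_0\supseteq Y_1\supseteq\cdots$, where $Y_0$ contains all edges. The components of $T_0-Y_i$ are the \emph{$i$-components}.

Process the $i$-components bottom-up. For a component $C$ with parent edge $e_C$, let
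\[f(C)=\eta\,c(\delta(C))+\sum_{C'\text{ child of }C}f'(C').\]
If $f(C)>(1+\epsilon)c(e_C)$, put $e_C$ in $Y_{i+1}$ and set $f'(C)=c(e_C)$. Otherwise set $f'(C)=f(C)$. The first terms add up to $2\eta\,c(Y_i)$, and each edge $e\in Y_{i+1}$ absorbs more than $\epsilon c(e)$ of this amount. Hence $c(Y_{i+1})\le c(Y_i)/\kappa$, and we reach the empty set within $n_0$ steps.

The new tree has a node for each component of each level. A component $C$ is joined to the component of the next level that contains it, with capacity $c(\delta(C))$. Demands routable in $T_0$ are clearly routable in this tree.

For the converse, let $e$ be an edge inside an $(i+1)$-component $Z$. Let $P$ be the sum of $c(\delta(C))$ over the $i$-components $C\subseteq Z$ below $e$. Let $P'$ be the capacity of the edges that leave $Z$ below $e$. We claim that $\eta P+P'\le(1+\epsilon)^{i+1}c(e)$. If $e=e_C\in Y_i$, the left side is $f(C)\le(1+\epsilon)c(e)$. Otherwise it is the sum of the values $f'(C')\le(1+\epsilon)c(e_{C'})$ over the edges $e_{C'}$ that leave the $i$-component of $e$ below $e$. By induction, these edges have capacity at most $(1+\epsilon)^ic(e)$, which proves the claim.

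Now represent every component by its top node, and every new edge by a path in $T_0$. By the claim, each level causes congestion at most $3/\eta$. The total is at most $3n_0/\eta\lesssim1$.\qed
\end{proof}

For a set $S$ of nodes of $G$, the minimum tree cut between $S$ and the other nodes of $G$ is between $1$ and $\gamma$ times the capacity of $\delta(S)$ in $G$. For the lower bound, route the edges of $G$ in the tree. For the upper bound, route a maximum flow of the tree in $G$.

Let $H$ be the tree of Lemma~\ref{le:tree} for the network, and let $h$ be its depth. The \emph{resources} are the processors and the edges of $H$. We name an edge by its lower end $c$ and denote its capacity by $b_c$. A placement $\phi$ of job $j$ has a \emph{load vector} $a_j(\phi)$. The load of a processor is the processing time assigned to it. The load of $c$ is the volume between the tasks placed below $c$ and the other tasks, divided by $b_c$.

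\begin{lemma}\label{le:load}
(i) If a resumable schedule executes a set of jobs within an interval of length $D$, their load vectors sum to at most $D$.
(ii) If the load vectors of pairwise incomparable jobs sum to at most $D$, these jobs can be executed in time $(\gamma+2)D$.
\end{lemma}
\begin{proof}
Both parts follow from Lemma~\ref{le:tree}. For (ii), run all Map tasks, then all transfers, and then all Reduce tasks.\qed
\end{proof}

Fix a job, a bound $D>0$ and a vector $z\ge0$ of resource prices. We seek a placement that competes in load and in price with every placement of load at most $D$.

Apply Lemma~\ref{le:tree} to each component of the graph whose nodes are the tasks and whose capacities are the positive volumes. Join the resulting trees to a new root by edges of weight $0$, and call the result $T$. Let $L=O(\log N/\log\log N)$ bound the depths of $T$ and $H$. For a node $v$ of $T$, let $\bar v$ be its parent. We also use $v$ as the name of the edge $v\bar v$, and write $s_v$ for its weight; $s_{\rm root}=0$. Let $T_v$ be the set of descendants of $v$, including $v$, and let $T_v^-=T_v\setminus\{v\}$.

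From each inner node of $H$, hang a new path that ends in a \emph{spare leaf} at depth $h$. The new edges are not resources. Nodes of $T$ that are not tasks take time $0$ on every leaf, and tasks take time $\infty$ on leaves that are not processors. A \emph{map} $\psi$ sends the nodes of $T$ to leaves of $H$ on which they take finite time. Its load vector $a(\psi)$ is defined as above, with the edge weights of $T$ as volumes.

\begin{lemma}\label{le:ext}
The restriction $\phi$ of a map $\psi$ to the tasks satisfies $a_j(\phi)\le a(\psi)$. Every placement $\phi$ extends to a map $\psi$ with $a(\psi)\le\gamma a_j(\phi)$.
\end{lemma}
\begin{proof}
The first claim is the lower bound on tree cuts. For the second, consider each original edge $c$ of $H$. Let $S_c$ be the inclusion-minimal minimizer of $s(\delta(S))$ among the sets $S$ whose tasks are exactly those placed below $c$. If $c$ is below $c'$, submodularity gives $S_c\subseteq S_{c'}$. If neither is below the other, then $S_c\cap S_{c'}=\emptyset$, because $s(\delta(A\setminus B))+s(\delta(B\setminus A))\le s(\delta(A))+s(\delta(B))$. Send $v$ to the deepest $c$ with $v\in S_c$, or to the root if there is none. If this node is not a leaf, use its spare leaf. Then exactly $S_c$ is mapped below $c$, and the upper bound on tree cuts applies.\qed
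\end{proof}

\subsection{An LP-relaxation}

We first describe a map $\psi$ in a form suitable for an LP. Let $\psi_\ell(v)$ be the ancestor of $\psi(v)$ at depth $\ell$. For $\ell=1,\dots,h$, define a set $X_\ell$ and numbers $B_\ell(v)$ from the leaves of $T$ upwards:
\begin{itemize}
\item $B_\ell(v)$ is the sum, over the children $u$ of $v$, of $s_u$ if $u\in X_\ell$, and of $B_\ell(u)$ otherwise;
\item $v\in X_\ell$ if $v$ is the root, or $\psi_\ell(v)\ne\psi_\ell(\bar v)$, or $B_\ell(v)\ge s_v$.
\end{itemize}
Let $X_0$ contain only the root, and let $B_0=0$. Deleting the edges of $X_\ell$ splits $T$ into \emph{$\ell$-pieces}, and $\psi_\ell$ is constant on each of them. The number $B_\ell(v)$ is the weight of the edges in $T_v^-$ that leave the piece of $v$.

A child $u$ contributes $s_u$ if $\psi_\ell(u)\neq\psi_\ell(\bar u)$, and $\min\{s_u,B_\ell(u)\}$ otherwise. Hence, by induction, $B_{\ell-1}\le B_\ell$ and $X_{\ell-1}\subseteq X_\ell$. Moreover, if $t$ is a proper ancestor of $u$ in the same $\ell$-piece, then
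\begin{equation}\label{eq:link}
B_\ell(u)\le B_\ell(t)\quad\text{and}\quad B_\ell(u)\le s_u.
\end{equation}

Let $\beta_\ell(t)$ be $B_\ell(t)$ rounded up to an element of $\{0,1,2,4,\dots\}$. The \emph{word} of $v$ consists of $h$ blocks. Block $\ell$ lists the \emph{marks} $(t,\beta_\ell(t))$ of all $t\in X_\ell$ on the path from the top of the $(\ell-1)$-piece of $v$ down to $v$, in this order. It then ends with the node $\psi_\ell(v)$ of $H$.

For a prefix $\sigma$ of a word, let $(t(\sigma),\beta(\sigma))$ be its last mark, or $({\rm root},0)$ if $\sigma$ is empty. For $u\in T_{t(\sigma)}$, let $g_\sigma(u)$ be the minimum of $\beta(\sigma)$ and the edge weights on the path from $t(\sigma)$ to $u$. Call a sequence of $h$ blocks \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item Each block is a nonempty list of marks followed by a node of $H$. These nodes form a path from a child of the root to a leaf. Every $\beta$ is $0$ or a power of two that is at most $2s(T)$.
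\item If the first mark $(t,\beta)$ of a block follows the prefix $\sigma$, then $t=t(\sigma)$ and $\beta\ge\beta(\sigma)$.
\item If any other mark $(t,\beta)$ follows the prefix $\sigma$, then $t\in T^-_{t(\sigma)}$ and $s_t\le g_\sigma(\bar t)$.
\end{itemize}
The words of any map are admissible. For the last condition, use $s_t\le B_\ell(\bar t)$ and~(\ref{eq:link}).

An admissible sequence has at most $2L$ marks and length at most $\Lambda=3L$. It is determined by its leaf, the node of its last mark, the depths of its marks, the block boundaries and the values $\beta$. So there are $N^{O(1)}(\log N)^{O(L)}=N^{O(1)}$ such sequences.

From now on, $\sigma,\tau,\omega$ denote prefixes of admissible sequences. We write $\sigma\sqsubseteq\omega$ if $\omega$ extends or equals $\sigma$. A \emph{child} of $\sigma$ extends it by one symbol, and $\sigma$ is \emph{complete} if it has $h$ full blocks. Let $\cost(\omega)=s_{t(\omega)}+\beta(\omega)$. Then
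\begin{equation}\label{eq:cost}
g_\sigma(t(\omega))\le\cost(\omega)\qquad\text{whenever }\sigma\sqsubseteq\omega.
\end{equation}
Indeed, the left side is at most $s_{t(\omega)}$ if $t(\omega)\neq t(\sigma)$, and equals $\beta(\sigma)\le\beta(\omega)$ otherwise.

The variable $x_{v,\sigma}\ge0$ indicates that the word of $v$ begins with $\sigma$. We fix $x_{v,\sigma}=0$ if $v\notin T_{t(\sigma)}$, or if $\sigma$ ends in a leaf on which $v$ takes infinite time. For $v\in T^-_{t(\sigma)}$, let
\[\Delta_{v,\sigma}=x_{\bar v,\sigma}-x_{v,\sigma},\qquad \Gamma_{v,\sigma}=\sum_{\tau\text{ child of }\sigma}|x_{\bar v,\tau}-x_{v,\tau}|.\]
Let $m_u(\omega)$ be $x_{u,\omega}$ if $u\in T_{t(\omega)}$, be $x_{t(\omega),\omega}$ if $t(\omega)\in T_u$, and be $0$ otherwise. For a processor $i$ and an edge $c$, define
\[A_i(\sigma,u)=\sum_{\substack{\omega\sqsupseteq\sigma\\ \text{ending in }i}}\ \sum_{v\in T_u}p_{i,v}x_{v,\omega},\qquad
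A_c(\sigma,u)=\sum_{\substack{\omega\sqsupseteq\sigma\\ \text{ending in }c}}\frac{\cost(\omega)\,m_u(\omega)}{b_c}.\]
The relaxation minimizes $\sum_\rho z_\rho A_\rho(\emptyset,{\rm root})$ subject to
\begin{alignat}{2}
&x_{v,\emptyset}=1,\quad x_{v,\sigma}=\textstyle\sum_{\tau\text{ child of }\sigma}x_{v,\tau}&&\text{for incomplete }\sigma,\label{lp1}\\
&\Delta_{v,\sigma}\ge0&&\text{for }v\in T^-_{t(\sigma)},\label{lp2}\\
&\textstyle\sum_{v\in T_u^-}s_v\Delta_{v,\tau}\le g_\sigma(u)\,x_{u,\tau}&&\text{for }\tau=\sigma\text{ or a child of }\sigma,\ u\in T_{t(\tau)},\label{lp3}\\
&\textstyle\sum_{v\in T_u^-}s_v\Gamma_{v,\sigma}\le3g_\sigma(u)\,x_{u,\sigma}&&\text{for }u\in T_{t(\sigma)},\label{lp4}\\
&A_\rho(\sigma,u)\le(3L+1)\gamma D\,x_{u,\sigma}\quad&&\text{for all resources }\rho,\ u\in T_{t(\sigma)}.\label{lp5}
\end{alignat}
Constraints~(\ref{lp3}) and~(\ref{lp4}) limit how much the words can change below $u$. Constraints~(\ref{lp5}) bound the loads conditionally on a prefix. By~(\ref{lp2}), $m_u(\omega)=\max_{v\in T_u}x_{v,\omega}$. With auxiliary variables for the absolute values, this is an LP of size $N^{O(1)}$.

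\begin{lemma}\label{le:valid}
A map $\psi$ with $a(\psi)\le\gamma D$ gives a feasible solution of value at most $(3L+1)\,z\cdot a(\psi)$.
\end{lemma}
\begin{proof}
Let $R(\sigma)$ be the set of nodes whose word begins with $\sigma$, and suppose that $\sigma$ contains $\ell$ nodes of $H$. The first $\ell$ blocks of a word depend only on the $\ell$-piece, and they determine it. Hence $R(\sigma)$ is either empty or the intersection of $T_{t(\sigma)}$ with the $\ell$-piece of $t(\sigma)$. This gives~(\ref{lp1}) and~(\ref{lp2}). It also shows that both sides of the other constraints vanish when the variable on the right is $0$. So assume that this variable is $1$.

For $\tau=\sigma$, the left side of~(\ref{lp3}) is $B_\ell(u)$. This is at most $g_\sigma(u)$, by~(\ref{eq:link}) and $B_\ell(t(\sigma))\le\beta(\sigma)$. If $\tau$ is a child that ends in a mark, the left side is again $B_\ell(u)$. If it ends in a node of $H$, then $g_\tau=g_\sigma$ and the first case applies to $\tau$.

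In~(\ref{lp4}), the edges that leave $R(\sigma)$ have $\Gamma_{v,\sigma}=1$ and weigh at most $g_\sigma(u)$. An edge inside $R(\sigma)$ contributes only if $\sigma$ ends in a mark and the edge leaves the $(\ell+1)$-piece with top $t(\sigma)$. Such edges have $\Gamma_{v,\sigma}=2$. They occur in $T_u^-$ only if $u$ lies in that piece, and then they weigh $B_{\ell+1}(u)\le g_\sigma(u)$.

It remains to show that $A_\rho(\sigma,u)\le(3L+1)a_\rho(\psi)$. This is clear for processors. Let $c$ have depth $\ell$, and let $S$ be the set mapped below $c$. The prefixes $\omega$ that end in $c$ and have $R(\omega)\ne\emptyset$ correspond to the $\ell$-pieces in $S$. By induction from the leaves, $B_\ell(t)\le s(\delta(S)\cap T_t^-)$ for $t\in S$. The top $t$ of a piece satisfies $t\in\delta(S)$ or $s_t\le B_\ell(t)$. Since an edge lies in $T_t^-$ for at most $L$ nodes $t$, we get
\[\sum_t\big(s_t+\beta_\ell(t)\big)\le s(\delta(S))+3\sum_tB_\ell(t)\le(3L+1)\,s(\delta(S)).\]
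\qed
\end{proof}

\subsection{Rounding the relaxation}

Fix an optimal solution $x$. Call an edge $v\in T^-_{t(\sigma)}$ \emph{$\sigma$-steep} if $\Delta_{v,\sigma}>\eta x_{\bar v,\sigma}$, where now $\eta=1/(2L\Lambda)$. The \emph{cells} of $\sigma$ are the components of $\{v:x_{v,\sigma}>0\}$ after the $\sigma$-steep edges are deleted. Within a cell, $x_{\cdot,\sigma}$ varies by a factor of at most $(1-\eta)^{-L}\le1+1/\Lambda$. Every boundary edge of a cell is $\sigma$-steep or equals $t(\sigma)$.

An \emph{option} for $\sigma$ is a pair $(\tau,C)$, where $\tau$ is a child of $\sigma$ and $C$ is a cell of $\tau$. Its \emph{rate} is $\max_{v\in C}x_{v,\tau}$. We run the following procedure with $\sigma=\emptyset$ and $U=T$. In every call, $U$ lies inside one cell of $\sigma$.

\begin{algorithm}[h!]
Algorithm \textsc{Round}$(\sigma,U)$
\begin{algorithmic}[1]
\If{$\sigma$ is complete} map $U$ to its leaf and return.\EndIf
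\While{$U\ne\emptyset$}
\State Pick an option $(\tau,C)$ with $C\cap U\neq\emptyset$, with probability proportional to its rate.
\State Call \textsc{Round}$(\tau,C\cap U)$ and set $U\gets U\setminus C$.
\EndWhile
\end{algorithmic}
\end{algorithm}

A pick \emph{cuts} an edge if both ends of the edge are in $U$ and exactly one is in $C$. Consider any moment of the loop. A node $v\in U$ is removed by the first option picked among those that contain it. So it goes to the child $\tau$ with probability at most $(1+1/\Lambda)x_{v,\tau}/x_{v,\sigma}$. It therefore reaches $\omega\sqsupseteq\sigma$ with probability at most $3x_{v,\omega}/x_{v,\sigma}$.

An option $(\tau,C)$ separates the ends of an edge $v$ only if $v$ is $\tau$-steep or $v=t(\tau)$. In both cases the separating options of $\tau$ have total rate at most $3|x_{\bar v,\tau}-x_{v,\tau}|/\eta$. So an edge $v$ with both ends in $U$ is cut in this loop with probability at most
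\[\xi_{v,\sigma}=3\Gamma_{v,\sigma}/(\eta\,x_{\bar v,\sigma}).\]
We set $\xi_{v,\sigma}=0$ if $x_{\bar v,\sigma}=0$. If $y$ is one of the two ends and $v\ne t(\tau)$, then
\begin{equation}\label{eq:joint}
\Pr[v\text{ is cut and }y\text{ goes to }\tau]\le\Big(1+\frac1\Lambda\Big)\frac{x_{y,\tau}}{x_{y,\sigma}}\big(\xi_{v,\sigma}+\mathbf 1[v\text{ is $\tau$-steep}]\big).
\end{equation}
The first term covers the case in which the other end is removed first. The second covers the case in which $y$ is removed first.

\begin{lemma}\label{le:steep}
Let $\sigma$ be incomplete and $u\in T_{t(\sigma)}$. Each of the following is $\lesssim g_\sigma(u)$:\\
(i) the weight of the $\tau$-steep edges in $T_u^-$, if $\tau$ is $\sigma$ or a child of $\sigma$ and $u\in T_{t(\tau)}$;\\
(ii) the sum $\sum_{v\in T_u^-}s_v\xi_{v,\sigma}$;\\
(iii) the weight of $\delta(C)\cap T_u^-$, for any option $(\tau,C)$ for $\sigma$.
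\end{lemma}
\begin{proof}
(i) Color each edge $v\in T_u^-$ independently with probability $\Delta_{v,\tau}/x_{\bar v,\tau}$, where $0/0=0$. By~(\ref{lp3}), the first colored edges below a node $q\in T_u$ have expected weight at most $g_\sigma(q)$. For $q\neq u$ this is at most $s_q$. Hence, by induction on $k$, the edges that are $k$-th colored on their path from $u$ have expected weight at most $g_\sigma(u)$. So all colored edges have expected weight at most $Lg_\sigma(u)$. A steep edge is colored with probability more than $\eta$.

(ii) Group the edges $v$ by the cell of $\sigma$ that contains $\bar v$. By~(\ref{lp4}), the cell of $u$ contributes $\lesssim g_\sigma(u)$. Any other cell has a $\sigma$-steep top $q\in T_u^-$ and contributes $\lesssim g_\sigma(q)\le s_q$. Now apply (i).

(iii) If $u\in T_{t(\tau)}$, apply (i). If $t(\tau)\in T_u^-$, admissibility gives $s_{t(\tau)}\le g_\sigma(u)$, and we apply (i) at $t(\tau)$. Otherwise the set is empty.\qed
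\end{proof}

\begin{lemma}\label{le:tail}
Let $Y_1,Y_2,\ldots\in[0,B]$ be a finite sequence adapted to a filtration $(\mathcal F_k)$, with $\mathcal F_0$ trivial and $\E[\sum_{i>k}Y_i\mid\mathcal F_k]\le B$ for all $k\ge0$. Then $S=\sum_iY_i$ satisfies $\E\,e^{S/t}\le e^{\E S/(t-2B)}$ for all $t>2B$.
\end{lemma}
\begin{proof}
We have $S^q\le q!\sum_{i_1\le\dots\le i_q}Y_{i_1}\cdots Y_{i_q}$ and $\E[\sum_{i\ge k}Y_i\mid\mathcal F_k]\le2B$. Summing out the indices from the last one gives $\E S^q\le q!\,(2B)^{q-1}\E S$. Hence $\E\,e^{S/t}\le1+\E S/(t-2B)$.\qed
\end{proof}

Apply Lemma~\ref{le:tail} to the weights that the successive picks of one call cut in $T_u^-$. Its hypotheses hold with $B\lesssim g_\sigma(u)$, by Lemma~\ref{le:steep}(ii) and (iii). There are $N^{O(1)}$ calls and nodes. So there is a $\mu\lesssim1$ such that, with probability at least $7/8$, every call cuts weight at most $\mu g_\sigma(u)$ in $T_u^-$ for all $u\in T_{t(\sigma)}$.

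We modify the procedure so that a call stops just before a pick that would violate one of these bounds. The other calls continue, but the run is declared a failure. This only removes calls, so the above upper bounds on probabilities remain valid.

A call $(\omega,U)$ with $\omega$ ending in the edge $c$ \emph{charges} $s(\delta(U))/b_c$ to $c$. If $\omega$ ends in the processor $i$, the call charges $\sum_{v\in U}p_{i,v}$ to $i$. In a run that does not fail, the load of each resource is at most its total charge.

\begin{lemma}\label{le:exp}
Consider the start of a call for $\sigma$, or any moment of its loop. Let the current set $U$ lie in the cell with top $o$. The expected charge to a resource $\rho$ that $U$ has yet to generate is $\lesssim A_\rho(\sigma,o)/x_{o,\sigma}$, and hence $\lesssim D$.
\end{lemma}
\begin{proof}
For processors, this follows from the bound on the probability of reaching $\omega$. For an edge $c$, fix $\omega\sqsupseteq\sigma$ ending in $c$, and let $t=t(\omega)$. Only nodes of $T_t$ can reach $\omega$. Each node of $U$ does so with probability at most $q=6m_o(\omega)/x_{o,\sigma}$. An edge is charged at $\omega$ when one of its ends reaches $\omega$ after the edge has been cut.

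Every edge of $\delta(U)$ was cut by the current call or by one of its ancestors. So the edges of $\delta(U)$ in $T_t^-$ weigh at most $\sum_{\sigma'\sqsubseteq\sigma}\mu g_{\sigma'}(t)$, which is $\lesssim\cost(\omega)$ by~(\ref{eq:cost}). These edges and the edge $t$ contribute expected weight $\lesssim q\,\cost(\omega)$.

Any other charged edge $v$ lies in $T_t^-$ and has both ends in $U$. It is cut in a call for some $\sigma'$ with $\sigma\sqsubseteq\sigma'\sqsubset\omega$. Let $\tau'$ be the child of $\sigma'$ towards $\omega$; note that $v\ne t(\tau')$. Use~(\ref{eq:joint}) for the step from $\sigma'$ to $\tau'$, and the bound for a single node for all other steps. The probability that $v$ is cut at $\sigma'$ and that a given end reaches $\omega$ is then at most $q(\xi_{v,\sigma'}+\mathbf 1[v\text{ is $\tau'$-steep}])$. By Lemma~\ref{le:steep} at $u=t$ and by~(\ref{eq:cost}), the sum over $v$ and $\sigma'$, weighted by $s_v$, is $\lesssim q\,\cost(\omega)$.

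Summing over $\omega$ proves the first bound. The second follows from~(\ref{lp5}).\qed
\end{proof}

\begin{theorem}\label{thm:place}
There are an integer $\alpha\lesssim1$ and an algorithm that, given $j$, $D$ and $z\geq0$, does one of the following. Either it reports correctly that no placement has load at most $D$, or it returns a placement $\phi$ with $a_j(\phi)\le\alpha D$ and $z\cdot a_j(\phi)\le\alpha\,z\cdot a_j(\phi^*)$ for every $\phi^*$ with $a_j(\phi^*)\le D$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{le:ext} and~\ref{le:valid}, each such $\phi^*$ gives an LP solution of value $\lesssim z\cdot a_j(\phi^*)$. If the LP is infeasible, we report that there is none. Otherwise we round it.

Fix a resource $\rho$, and let $B\lesssim D$ be the bound of Lemma~\ref{le:exp}. The \emph{value} of a call is the expected charge to $\rho$ by this call and its descendants. It depends only on the arguments of the call. Regard a call as terminal if it charges $\rho$ or its prefix is complete, and ignore its descendants. Let $\Psi_k$ be the total value of the calls of depth $k$ and of the terminal calls of smaller depth. Then $\Psi_0\le B$, and $\Psi_\Lambda$ is the total charge to $\rho$.

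By Lemma~\ref{le:exp}, the values of the successive subcalls of a nonterminal call satisfy the hypotheses of Lemma~\ref{le:tail}. Their expected sum is the value of that call. Given the calls of depth $k$, their loops are independent. Hence $\E\,e^{\Psi_{k+1}/t}\le\E\,e^{\Psi_k/(t-2B)}$ for $t>2B$. Starting from $t=(2\Lambda+1)B$, we get $\E\,e^{\Psi_\Lambda/t}\le e^{\Psi_0/B}\le e$. So, with probability at least $7/8$, the charges to all resources are $\lesssim D$.

By Lemma~\ref{le:exp} for the first call and Markov's inequality, with probability at least $7/8$ the price of the charges is $\lesssim$ the LP value. We repeat until a run does not fail and meets both bounds. Then we restrict its map to the tasks.\qed
\end{proof}

\section{Workflow scheduling problem}

Our algorithm has two steps. It finds tentative times and placements such that jobs that are close in a certain metric have small total load. It then merges the placed jobs into a schedule. We begin with the second step.

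\subsection{Merging placed jobs}

Each job $j$ has two \emph{events}, its start $j^-$ and its end $j^+$. A \emph{timing} of a set of jobs consists of times $\theta(e)\ge0$ and a pseudometric $d$ on the events, such that
\begin{equation}\label{eq:timing}
\max\{1,d(j^-,j^+)\}\le\theta(j^+)-\theta(j^-),\qquad d(j^+,k^-)\le\theta(k^-)-\theta(j^+)\ \text{ for }j\prec k.
\end{equation}
These conditions are linear. Every resumable schedule has a timing, given by its true times and $d(e,f)=|\theta(e)-\theta(f)|$.

Consider a timing with $\theta\le D$, where the \emph{horizon} $D=N^{O(1)}$ is a power of two. Let $K=\log D+2$. Let $\ell_j\le K$ be the least integer with $2^{\ell_j}\ge4(\theta(j^+)-\theta(j^-))$.

We use the following fact~\cite{CKR,FRT}. Given a pseudometric on $n$ points and $R>0$, one can sample a partition into clusters, each within distance $R$ of some point, its \emph{center}. For every $r$, the ball of radius $r$ around a given point is split with probability $O(\log n)\,r/R$.

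For $q=1,\dots,Q$ and $k=1,\dots,K$, we sample such a partition of the events with $R=2^k/(4K)$. Its clusters have \emph{scale} $k$. An event is \emph{padded} in this partition if it has distance at least $2^k/M$ from all other clusters. Choose $M=\Theta(K^2\log N)$ so that, for each $q$, an event is padded at all scales with probability at least $1/2$. Choose $Q=\Theta(\log N)$, and resample until every job $j$ has an index $q(j)$ for which $j^-$ is padded at all scales.

For $\ell_j\le k\le K$, job $j$ is a \emph{member} of the cluster of $j^-$ in the partition $(q(j),k)$. In addition, all jobs are members of one \emph{extra cluster} of scale $K$. A \emph{plan} consists of a timing, these partitions, and a placement of every job. It has \emph{density} $\lambda$ if, for every cluster of every scale $k$, the load vectors of its members sum to at most $\lambda2^k$.

Plans with the same horizon can be united if no precedence constraint joins them. We put $d=\infty$ between them and merge their extra clusters.

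\begin{lemma}\label{le:merge}
A plan of horizon $D$ and density $\lambda$ can be turned into a non-preemptive schedule of length $\lesssim\lambda D$, if release dates are ignored.
\end{lemma}
\begin{proof}
Give every cluster $A$ of the partitions an independent fair bit $\chi_A$. For an event $e$ in the cluster $A$ of the partition $(q,k)$, let
\[f_{q,k}(e)=\chi_A\cdot\min\Big\{2^k,\ M\min_{e'\notin A}d(e,e')\Big\}.\]
This function is $M$-Lipschitz, and it equals $\chi_A2^k$ at padded events. Let
\[\theta'(e)=(QKM+16)\,\theta(e)+\sum_{q,k}f_{q,k}(e).\]
Then $\theta'\lesssim D$. By~(\ref{eq:timing}), $\theta'(j^+)\le\theta'(k^-)$ for $j\prec k$, and
\[\theta'(j^+)-\theta'(j^-)\ge16\big(\theta(j^+)-\theta(j^-)\big)\ge2\cdot2^{\ell_j}.\]
Assign $j$ to the first dyadic interval of length $2^{\ell_j}$ that starts at or after $\theta'(j^-)$. This interval ends by $\theta'(j^+)$.

We claim that, with high probability, the jobs assigned to each interval $I$ have total load $\lesssim\lambda|I|$. Fix a resource and values $q$ and $\ell$, and consider only the jobs with $q(j)=q$ and $\ell_j=\ell$. Condition on all bits except those of the partitions $(q,k)$ with $k\ge\ell$. For $\ell\le k\le K+1$, let $\theta_k(j)$ be $\theta'(j^-)$ without the terms $f_{q,k'}$ with $\ell\le k'<k$. Thus $\theta_{K+1}$ is fixed, $\theta_\ell(j)=\theta'(j^-)$, and $\theta_k(j)=\theta_{k+1}(j)+\chi_A2^k$, where $A$ is the cluster of scale $k$ that contains $j^-$ in the partition $(q,k)$.

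Let $2^kY_k$ be the largest load of the jobs with $\theta_k(j)\in W$, over all windows $W=(x,x+2^k]$. The extra cluster gives $Y_{K+1}\le\lambda$. Given $\theta_{k+1}$, the expected load of $W$ under $\theta_k$ is half the load of $(x-2^k,x+2^k]$ under $\theta_{k+1}$. This is at most $2^kY_{k+1}$. The clusters contribute independently, each at most $\lambda2^k$. Every job has two possible positions, so only $O(N)$ windows need to be considered. By the Chernoff bound, with probability $1-N^{-C}$ for any desired constant $C$,
\[Y_k\le(1+1/K)\,Y_{k+1}+O(\lambda K\log N).\]
Hence $Y_\ell=O(\lambda K^2\log N)$. The jobs assigned to one interval have their values $\theta'(j^-)$ in one window. Summing over $q$ and taking a union bound proves the claim. We resample until it holds.

As in~\cite{SSW}, we now serialize the intervals. Sort them by their left ends, and execute the jobs of each interval as one batch, using Lemma~\ref{le:load}(ii). If $j\prec k$, the interval of $j$ lies before that of $k$. So the jobs of a batch are incomparable and the schedule is feasible. There are at most $K$ interval lengths, and the intervals of each length have total length $\lesssim D$.\qed
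\end{proof}

\subsection{Choosing the times and the placements}

Not every timing extends to a plan of low density. When our attempt to extend one fails, we obtain a reason in the form of a linear inequality. The prices $z$ and the budget $B$ in the next lemma are needed only in Section~4.

\begin{lemma}\label{le:cut}
Given a timing $(\theta,d)$ of horizon $D$, prices $z\ge0$ and $B>0$, one can find one of the following.\\
(i) An extension to a plan of density $\lesssim1$ whose load vectors satisfy $z\cdot\sum_ja_j\lesssim B$.\\
(ii) A linear inequality that is violated by $(\theta,d)$ and is satisfied by the timing of every resumable schedule whose load vectors satisfy $z\cdot\sum_ja_j^*\le B$. Its encoding length is polynomial in $N$ and in that of $z$ and $B$.
\end{lemma}
\begin{proof}
Sample the partitions. Let $k(A)$ be the scale of a cluster $A$, and write $A\ni j$ if $j$ is a member of $A$. Let $n_0$ be the number of pairs of a cluster and a resource, and let $\lambda=56\alpha$. We place the jobs one by one. Let $L_{A,\rho}$ be the current load of the members of $A$ on $\rho$, divided by $2^{k(A)}$, and let $y_{A,\rho}=2^{\lceil L_{A,\rho}/\lambda\rceil}$. For job $j$, we apply Theorem~\ref{thm:place} with the bound $2^{\ell_j}$ and the prices
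\[z_j=\frac{n_0}{B}\,z+\sum_{A\ni j}\frac{y_A}{2^{k(A)}}.\]
If it reports that no placement exists, we return the inequality $\theta^*(j^+)-\theta^*(j^-)\ge2^{\ell_j}$, in the variables $(\theta^*,d^*)$. It is valid by Lemma~\ref{le:load}(i). Otherwise we use the returned placement, with load vector $a_j$, and set $\pi_j=z_j\cdot a_j/\alpha$.

Suppose that all jobs have been placed. Let $y$ denote the final values, and let $Z=n_0+3\|y\|_1$. For each job, define the linear function
\[u_j(\theta^*,d^*)=\frac{\theta^*(j^+)-\theta^*(j^-)}{2^{\ell_j}}+\frac{\theta^*(j^+)}{2^K}+\sum_{A\ni j}\frac{d^*(j^-,{\rm center}(A))}{2^{k(A)}},\]
where the sum omits the extra cluster. We claim that the timing of every schedule as in (ii) satisfies
\begin{equation}\label{eq:cut}
\sum_j\pi_j\big(1-u_j(\theta^*,d^*)\big)\le Z.
\end{equation}
Call $j$ \emph{regular} if $u_j(\theta^*,d^*)<1$. A regular job lasts at most $2^{\ell_j}$. So $a_j^*\le2^{\ell_j}$, and $\pi_j\le z_j\cdot a_j^*$ by Theorem~\ref{thm:place}. The regular members of a cluster of scale $k$ start within $2^k$ of the time of its center and last at most $2^k$. Those of the extra cluster end by $2^K$. In both cases their total load is at most $3\cdot2^{k(A)}$, by Lemma~\ref{le:load}(i). Since $y$ only grows, the values $\pi_j$ of the regular jobs sum to at most $Z$. The terms of the other jobs are nonpositive, which proves~(\ref{eq:cut}).

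If $(\theta,d)$ violates~(\ref{eq:cut}), we return this inequality. Its encoding length is polynomial because $L_{A,\rho}\le\alpha N$. Otherwise, each of the three parts of $u_j(\theta,d)$ is at most $1/4$, so $\sum_j\pi_j\le4Z$. Consider the potential
\[\Phi=\sum_{A,\rho}2^{L_{A,\rho}/\lambda}+\frac{n_0}{\lambda B}\sum_{j\text{ placed}}z\cdot a_j.\]
It starts at $n_0$. Job $j$ raises each $L_{A,\rho}$ by at most $\alpha\le\lambda$. Since $2^x-1\le x$ on $[0,1]$, it raises $\Phi$ by at most $\alpha\pi_j/\lambda$. At the end $Z\le7\Phi$, so $\Phi-n_0\le28\alpha\Phi/\lambda=\Phi/2$. Thus $\Phi\le2n_0$. It follows that $L_{A,\rho}\le\lambda\log(2n_0)$ and $z\cdot\sum_ja_j\le2\lambda B$.\qed
\end{proof}

The full algorithm uses Lemma~\ref{le:cut} inside the ellipsoid method. It groups the jobs geometrically by their tentative completion times, as in~\cite{HSSW}.

\begin{algorithm}[h!]
Algorithm \textsc{Workflow}
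\begin{algorithmic}[1]
\For{$V=1,2,4,\ldots$}
\State Run the ellipsoid method on the timings with $\theta,d\le2N^4$, $\theta(j^-)\ge r_j$ and $\sum_jw_j\theta(j^+)\le V$. At each queried point that satisfies these constraints:
\State\quad Let $G_i=\{j:2^{i-1}<\theta(j^+)\le2^i\}$ for $i\ge0$.
\State\quad Apply Lemma~\ref{le:cut} to each nonempty $G_i$, with $D=2^i$, $z=0$ and $B=1$.
\State\quad If an inequality is returned, give it to the ellipsoid method and continue.
\State\quad Otherwise schedule $G_0,G_1,\ldots$ in this order by Lemma~\ref{le:merge}, starting $G_i$ as early as possible but not before time $2^i$, and stop.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:off}
Algorithm \textsc{Workflow} is a $(\log N)^{O(1)}$-approximation for the Workflow scheduling problem. Its expected time is polynomial in $N$ and the encoding length of the weights. The same ratio is achievable for the makespan.
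\end{theorem}
\begin{proof}
All inequalities have polynomial encoding length. So, for each $V$, after polynomially many queries the algorithm either stops or has collected an infeasible system~\cite{GLS}. If $V\ge2\,\OPT$, the timing of a truncated optimal schedule satisfies all inequalities. Hence the algorithm stops with $V\le4\,\OPT$.

The predecessors of a job lie in its own group or in earlier groups, and the jobs of $G_i$ are released by time $2^i$. So the schedule is feasible. Group $G_i$ takes time $\lesssim2^i$. Therefore $C_j\lesssim\theta(j^+)$ for every job, and $\sum_jw_jC_j\lesssim V$. For the makespan, replace the constraint on the objective by $\theta\le V$.\qed
\end{proof}

\noindent{\em Remark.} The two-stage form of a job was used only in Lemma~\ref{le:load}(ii). If each job is an arbitrary acyclic task graph with at most $r$ levels and with data on its edges, a batch can be executed level by level. The ratio then grows by a factor $O(r)$.

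\subsection{Precedence constraints between tasks}

In Theorem~\ref{thm:off}, the tasks that exchange data share one time window. Without this restriction the problem becomes much harder.

\begin{theorem}\label{thm:hard}
Suppose that precedence constraints may be imposed between arbitrary tasks. Then, for every fixed $\epsilon>0$, there is no $2^{\log^{1-\epsilon}N}$-approximation for the makespan in time $N^{O(1)}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{{\rm polylog}\,n})$. This holds even on a star with unit bandwidths.
\end{theorem}
\begin{proof}
In \textsc{Min-Rep} we are given labels $1,\dots,n$ and at most $n^2$ nonempty lists of pairs of labels. We seek a smallest set of labels that contains a pair from every list. Under the stated assumption, it has no $2^{\log^{1-\epsilon}n}$-approximation for any $\epsilon>0$~\cite{K}.

For each list $e$, create a job with one Map task and Reduce tasks $v_{e,1},\dots,v_{e,n}$, with all volumes equal to $n^2$. For each pair $\{a,b\}$ in $e$, create a processor that only this job can use. On it, $v_{e,a}$ and $v_{e,b}$ take time $n$, and the other tasks of the job take time $1$. The processors are the leaves of the star. Finally, let $v_{e,a}$ precede $v_{e',a+1}$ for all $e,e'$ and $a<n$.

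A feasible label set $X$ gives a schedule of length at most $1+n|X|+n\le3n|X|$. Conversely, consider a schedule of length $C$. If some job uses two processors, then $C\ge n^2$, and the set of all labels has size at most $C/n$. Otherwise every job selects a pair. The union $X$ of these pairs is feasible, and some chain of tasks has length at least $n|X|$. So $|X|\le C/n$. Since $N=n^{O(1)}$, the theorem follows.\qed
\end{proof}

\section{Online workflow scheduling problem}

Now the input is a sequence of \emph{workflows}. Workflow $k$ is a partially ordered set of jobs, and it has a weight $w_k$ and a release date $r_k$. It is revealed in full at time $r_k$, and no precedence constraint joins different workflows. Its \emph{flow time} $F_k$ is the time from $r_k$ until its last job completes. The objective is $\sum_kw_kF_k$.

The algorithm knows the network and $N$, which now applies to the whole sequence and also bounds the weights. An algorithm with \emph{speed} $\nu$ has all processors and links $\nu$ times faster than the offline optimum.

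\subsection{Preempted tasks are resumed}

\begin{lemma}\label{le:oracle}
There are an integer $\alpha'\lesssim1$ and an algorithm that, given a workflow, a horizon $D$ and prices $z>0$, does one of the following. Either it reports correctly that no resumable schedule of the workflow has length at most $D$, or it returns a plan of horizon $D$ and density at most $\alpha'$. The total load $a$ of this plan satisfies $a\le\alpha'D$, and $z\cdot a\le\alpha'z\cdot a^*$ for the total load $a^*$ of every such schedule.
\end{lemma}
\begin{proof}
Run the ellipsoid method with Lemma~\ref{le:cut} on the timings with $\theta,d\le D$. Start with $B=\min_\rho z_\rho$, and double $B$ until a plan is found or a value $B\ge D\|z\|_1$ has failed. Every schedule of length at most $D$ has $\min_\rho z_\rho\le z\cdot a^*\le D\|z\|_1$, and every $B\ge z\cdot a^*$ yields a plan. The extra cluster gives $a\lesssim D$.\qed
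\end{proof}

The online algorithm gives each arriving workflow a horizon $D\le4N^4$ and a plan. The \emph{bucket} $(D,i)$ consists of the workflows with horizon $D$ that are released in $[iD,(i+1)D)$. Let $n_1=N^{O(1)}$ be the number of pairs of a possible bucket and a resource, and let $\lambda=10\alpha'$.

The algorithm works in phases, each with an estimate $V$, starting from $V=1$. Let $L_{A,\rho}$ be the load on $\rho$ added to the bucket $A=(D,i)$ in the current phase, divided by $D$. Let $y_{A,\rho}=2^{\lceil L_{A,\rho}/\lambda\rceil}$. When workflow $k$ arrives, we apply Lemma~\ref{le:oracle} for every $D$, with the prices $z=y_A/D$ of the corresponding bucket $A$. The largest $D$ always yields a plan. We choose the horizon $D_k$ and the plan that minimize
\begin{equation}\label{eq:choice}
z\cdot a+n_1w_kD/V.
\end{equation}
This choice may make some $L_{A,\rho}$ exceed $\lambda\log(2n_1)$, or make the sum of $w_kD_k$ over the phase exceed $2\lambda V$. In that case we discard it, double $V$, and treat workflow $k$ again in a new phase.

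To execute the plans, let $\Theta=96\lambda$. For each horizon $D$, divide time into slots of length $D/\Theta$. The workflows of horizon $D$ released in one slot are merged by Lemma~\ref{le:merge} and executed in the next slot. The horizons share the system equally: each interval $[i/\Theta,(i+1)/\Theta)$ is divided into one part per horizon.

\begin{theorem}\label{thm:on}
With speed $(\log N)^{O(1)}$, this online algorithm produces a resumable schedule whose total weighted flow time is at most that of an optimal offline resumable schedule with speed $1$. Its expected running time is polynomial in $N$.
\end{theorem}
\begin{proof}
Truncate an optimal schedule. Since $r_k\le N$, this at most triples each flow time. Let $D_k^*$ be the new flow time of workflow $k$, rounded up to a power of two. Then $\sum_kw_kD_k^*\le6\,\OPT$. With these horizons, the workflows of a bucket $(D,i)$ are executed within $[iD,(i+2)D]$. So their total load is at most $2D$.

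Consider a phase with $V\ge6\,\OPT$, up to and including any tentative choice, and let
\[\Phi=\sum_{A,\rho}2^{L_{A,\rho}/\lambda}+\frac{n_1}{\lambda V}\sum_kw_kD_k.\]
Each workflow raises $\Phi$ by at most $1/\lambda$ times its value~(\ref{eq:choice}). That value is at most $\alpha'$ times the value of~(\ref{eq:choice}) for the horizon $D_k^*$ and the load of $k$ in the truncated schedule. Since $y$ only grows,
\[\Phi-n_1\le\frac{\alpha'}{\lambda}\big(2\|y\|_1+n_1\big)\le\frac{5\alpha'}{\lambda}\,\Phi=\frac{\Phi}{2}.\]
So $\Phi\le2n_1$, and the phase never ends. Hence $V\le12\,\OPT$ throughout, and there are $O(\log N)$ phases. Over all phases, $\sum_kw_kD_k\le48\lambda\,\OPT$, and every bucket of horizon $D$ has load $\lesssim D$.

The workflows of one slot lie in one bucket. So the union of their plans has density $\lesssim1$, and Lemma~\ref{le:merge} gives a schedule of length $\lesssim D$. The next slot offers them time $\Omega(D/(\Theta\log N))$, which suffices at speed $(\log N)^{O(1)}$. Therefore $F_k\le2D_k/\Theta$, and $\sum_kw_kF_k\le\OPT$.\qed
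\end{proof}

\subsection{Preempted tasks are restarted}

Suppose now that a preempted task loses its progress, as proposed in~\cite{FMZZ}. The benchmark is then the optimal non-preemptive schedule. Polynomial lower bounds are known without extra speed~\cite{ES}. We show that they persist with it.

\begin{theorem}\label{thm:restart}
With restarts and integer speed $\nu$, every randomized online algorithm has competitive ratio $\Omega(N^{1/5}/\nu^{11/5})$ for the total weighted flow time. This holds even for one processor and workflows that consist of one task.
\end{theorem}
\begin{proof}
Let $x\ge2$ be an integer, and let $g=x^3$ and $P=4\nu g$. A long task of length $P$ and weight $1$ is released at time $0$. A unit task of weight $x$ is released at every multiple of $g$ in $[0,P)$. This is the first instance. The second also has a unit task of weight $x^2$ at every multiple of $g$ in $[P,x^2P)$. Both fit a bound $N=O(\nu x^5)$, so we can take $x=\Theta((N/\nu)^{1/5})$. If this does not allow $x\ge2$, the claim is trivial.

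In the first instance, running the long task last costs at most $4\nu x+2P\le3P$. In the second, run the long task first, each task of weight $x^2$ at its release, and the tasks of weight $x$ by time $2P$. This costs at most $P+xP+8\nu xP\le10\nu xP$.

Let $\mathcal E$ be the event that the algorithm runs the long task for $2g$ consecutive time units within $[0,P]$. It has the same probability in both instances. Under $\mathcal E$, a task of weight $x$ waits at least $g$. If $\Pr[\mathcal E]\ge1/2$, the ratio on the first instance is therefore $\Omega(x/\nu)$.

Otherwise consider the second instance. The run that completes the long task takes time $4g$. Outside $\mathcal E$, its last $2g$ time units come after time $P$. So either it ends after $x^2P$, or a task of weight $x^2$ waits at least $g$. In both cases the cost is at least $x^2g$, and the ratio is $\Omega(x/\nu^2)$.\qed
\end{proof}

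\section{Conclusions}

We showed that the placement of tasks, the routing of the shuffle and the timing of dependent jobs can be optimized together within a polylogarithmic factor, on unrelated processors in any undirected network. With resumable tasks and polylogarithmic speed, the same tools give optimal weighted flow time online. The first guarantee fails for dependencies between tasks, and the second fails for restarts.

Our algorithms are polynomial only for polynomially bounded numbers, and they split transfers over paths. It would be interesting to remove either restriction, and to find the right exponent of the logarithm.

\end{document}
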